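\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cB}{\mathcal{B}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\title{Tight Bounds on Minimum Stable Re-allocations\\
When Students and Schools Arrive Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gajulapalli, Liu and Vazirani \cite{GLV19} showed that when a school choice market with strict preferences gains only students, or only seats, all minimum stable re-allocations move the same students. We determine how far this extends when it gains both. Suppose there are $n$ original students, and either at most $k$ new students or at most $k$ new seats. The largest possible number of different sets moved by minimum stable re-allocations equals the largest product of at most $k$ positive integers with sum at most $n$. The inclusion-minimal moved sets always form a lattice, and the lattices that occur are exactly the finite lattices of order dimension at most $k$. If the arrivals are known in advance, the matchings of both rounds can be optimized together in time whose exponent is linear in $k$, and this is optimal under the Exponential Time Hypothesis.
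\end{abstract}

\section{Preliminaries}

\subsection{Stable matchings in school choice}

A market consists of students, schools with capacities, and a strict preference list for each participant, which ranks the other side together with the option $\emptyset$ of being unmatched. A student and a school form an \emph{acceptable pair} if each ranks the other above $\emptyset$. When we write down a list we give only the acceptable partners, best first. A matching is a set of acceptable pairs that gives each student at most one school and respects the capacities. An acceptable pair $(s,h)$ \emph{blocks} it if $s$ prefers $h$ to her assignment, and $h$ has a free seat or holds a student whom it ranks below $s$. A matching is \emph{stable} if no pair blocks it. We write $X\preceq Y$ if every student weakly prefers $Y$ to $X$.

Our proofs take place in the usual one-to-one market of \emph{seats}. Each seat inherits the list of its school, and the students rank the seats of a school consecutively, in a fixed order. Replacing seats by their schools is an order isomorphism between the stable matchings of the two markets \cite{GI89,RS90}. Students and seats are called \emph{agents}, and $X(v)$ denotes the partner of agent $v$ in $X$, or $\emptyset$. We use three standard facts about one-to-one markets \cite{GI89,ILG87}.
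\begin{itemize}
\item[(S1)] The stable matchings form a distributive lattice under $\preceq$. In $X\vee Y$ each student has the better of her two partners and each seat has the worse of its two. In $X\wedge Y$ the opposite holds.
\item[(S2)] All stable matchings match the same agents.
\item[(S3)] Given weights on the pairs, a stable matching of maximum weight can be found in polynomial time.
\end{itemize}
A function $f$ on a lattice is \emph{modular} if $f(X)+f(Y)=f(X\vee Y)+f(X\wedge Y)$ for all $X,Y$. By (S1), every function of the partner of a single agent is modular. We write $[\,\cdot\,]$ for the indicator of a statement.

\subsection{Lattices and dimension}

The \emph{dimension} of a finite poset is the least $d$ such that the poset is isomorphic to a subposet of a product of $d$ chains. A single point has dimension $0$. The \emph{width} of a poset is the size of its largest antichain.

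An element $j$ of a finite lattice is \emph{join-irreducible} if it covers exactly one element, denoted $j_*$. Let $J$ be the poset of these elements and let $J(X)=\{j\in J: j\preceq X\}$. For a distributive lattice, $X\mapsto J(X)$ is an isomorphism onto the lattice of down-sets of $J$ \cite{Bir37}. We also use two theorems of Dilworth \cite{Dil50}: a poset of width $d$ can be partitioned into $d$ chains, and the dimension of a finite distributive lattice is the width of $J$.

\section{Problem Definition}

We use the two-round model of \cite{GLV19}. Round $\cR_1$ has $n$ students and ends with an arbitrary stable matching $M$. In round $\cR_2$ there are $a$ new students and $b$ new seats, which may be at old or new schools. The lists are extended to the newcomers without changing the order of their old entries. Let $\cL$ be the lattice of stable matchings of round $\cR_2$. Each $X\in\cL$ splits the students matched by $M$ into the \emph{kept set} $K(X)$, whose school is unchanged, and the \emph{moved set} $R(X)$. A \emph{minimum stable re-allocation} is an $X\in\cL$ that minimizes $|R(X)|$.

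Settings I and II of \cite{GLV19} are the cases $a=0$ and $b=0$. Their mechanisms move only the students who have to move, and so all minimum stable re-allocations have the same moved set \cite[Corollaries 1 and 4]{GLV19}. The later version \cite{GLMV20} uses this to show that they form a sublattice. For arbitrary changes, one minimum stable re-allocation can still be computed in polynomial time \cite{BCKLN20,BHN22}. Those algorithms do not describe the choice that the City then has over \emph{whom} to move. Another line of work studies the matchings that are stable both before and after a change of preferences \cite{GMRV23}.

\subsection{Setting III (Adding New Students and New Schools)}

Here $a$ and $b$ may both be positive. By (S1), the matchings of $\cL$ with a given moved set $R$ form a sublattice. Let $X_R$ be its student-optimal element, and order the moved sets by putting $R\le R'$ when $X_R\preceq X_{R'}$. Let $\Lambda$ be the poset of moved sets that are minimal under inclusion. These are the outcomes in which no further student can be spared without moving someone else. Let $\Lambda^*\subseteq\Lambda$ consist of the moved sets of minimum size. The two corollaries of \cite{GLV19} say that $|\Lambda^*|=1$ when $\min(a,b)=0$.

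Let $F(n,k)$ be the largest product of at most $k$ positive integers with sum at most $n$. Thus $F(n,0)=1$ and $F(n,1)=n$, and $F(n,k)=(n/k)^k$ when $k$ divides $n$ and $n\ge 3k$.

\begin{theorem}\label{thm:count}
Let $n\ge1$ and $k\ge0$. The maximum of $|\Lambda^*|$ over instances with $n$ original students and $\min(a,b)\le k$ is exactly $F(n,k)$. It is attained with unit capacities, $a=b\le k$, and $M$ student-optimal.
\end{theorem}

\begin{theorem}\label{thm:lattice}
Fix $k\ge0$ and consider all instances with $\min(a,b)\le k$. Up to isomorphism,
\begin{enumerate}
\item the posets $\Lambda$ are exactly the finite lattices of dimension at most $k$;
\item the posets $\Lambda^*$ are exactly the finite distributive lattices of dimension at most $k$.
\end{enumerate}
Each of these lattices is obtained with unit capacities and $a=b=k$.
\end{theorem}

Only the smaller of $a$ and $b$ matters. With one new student and any number of new schools, $\Lambda$ is a chain. With two new students and two new seats, it need not be distributive.

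Theorem \ref{thm:lattice} is in the tradition of Blair's theorem that every finite distributive lattice is a lattice of stable matchings \cite{Bla84}. En and Faenza \cite{EF25} obtain all finite lattices by allowing general choice functions, whereas we use ordinary lists. Our proof identifies $\Lambda$ with the maximal antichains of a poset. It is known that maximal antichains form a lattice and that every finite lattice arises in this way \cite{Beh88}, and that maximum antichains form a distributive lattice \cite{Dil60}. Also, for $k\ge n$, $F(n,k)$ is the Moon--Moser bound on the number of maximal independent sets \cite{MM65}. Our contribution is the exact dependence on the number of arrivals, in both directions.

\subsection{Setting IV (Arrivals Known in Advance)}

A second way to improve on \cite{GLV19} is to choose $M$ with the second round in mind.

\begin{problem}\label{prob:plan}
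Given the markets of both rounds, find a stable matching for each round so that the number of moved students is as small as possible.
\end{problem}

When only one side grows, Bampis, Escoffier and Youssef \cite{BEY22} show that an optimal $M$ can be chosen even without knowing the arrivals. Faenza, Foussoul and He \cite{FFH25} allow changes on both sides. Their cost measures the ranks that students lose, instead of counting the students who move, and they minimize it in polynomial time when the scenarios are listed explicitly. For Problem \ref{prob:plan}, the parameter of Theorems \ref{thm:count} and \ref{thm:lattice} determines the exponent of the running time.

\begin{theorem}\label{thm:plan}
An instance $I$ of Problem \ref{prob:plan} with $\min(a,b)=k$ can be solved in time $|I|^{O(k+1)}$. Under the Exponential Time Hypothesis, no algorithm solves the problem in time $f(k)\,|I|^{o(k)}$ for a computable $f$, even with unit capacities and $a=b=k$.
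\end{theorem}

\section{Collisions Between the Two Rounds}

A new student starts a chain of rejections, and a new seat starts a chain of vacancies. When both arrive, the two chains can cancel, and the City may be able to choose where they do so.

\begin{example}\label{ex:small}
Students $A,B,C$ have lists $(3,1),(2,3),(1,2)$, and one-seat schools $1,2,3$ have lists $(A,C),(C,B),(B,A)$. Student $C$ and school $3$ are new, and $M=\{(A,1),(B,2)\}$. Round $\cR_2$ has two stable matchings. The matching $\{(A,1),(B,3),(C,2)\}$ moves only $B$, and $\{(A,3),(B,2),(C,1)\}$ moves only $A$.
\end{example}

For a matching $W$ of round $\cR_1$ and a new agent $v$, put $W(v)=\top$, a symbol that $v$ ranks above every partner. With this convention, a stable matching $W$ of either round has the following property.
\begin{itemize}
\item[$(*)$] Every acceptable pair of round $\cR_2$ belongs to $W$, or has an end that strictly prefers $W$ to it.
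\end{itemize}
Let each of $W,W'$ be stable in one of the rounds. A \emph{collision} is a pair of one of them whose ends both strictly prefer the other. Let $C(W,W')$ be the set of collisions. In Example \ref{ex:small}, the first matching collides with $M$ at $(B,3)$ and the second at $(C,1)$.

\begin{lemma}\label{lem:kappa}
Two stable matchings of the same round have no collisions. There is a number $\kappa\le\min(a,b)$, depending only on the two markets, such that $|C(M,X)|=\kappa$ for every stable matching $M$ of round $\cR_1$ and every $X\in\cL$.
\end{lemma}

\begin{proof}
Let $W,W'$ be stable in the same round. If $(s,h)\in W$ and $s$ strictly prefers $W'$, then $(s,h)\in W\wedge W'$, so $h$ prefers $W$ by (S1).

The symmetric difference of $M$ and $X$ consists of alternating paths and cycles. Let every old agent on them point to the pair that contains it in the matching it prefers. By $(*)$, no pair is pointed to by both ends. The collisions are exactly the pairs of the symmetric difference that nobody points to.

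A new agent can only be an end of a path. A cycle therefore has as many pointers as pairs, and has no collision. A path with $\nu$ new agents has $\nu-1$ collisions, so $\nu\in\{1,2\}$. If $\nu=2$, the first and last pairs of the path belong to $X$. The path then has odd length, and joins a new student to a new seat. Hence $|C(M,X)|\le\min(a,b)$. Counting the ends of the paths gives
\[
2\,|C(M,X)|=\#\{\text{new agents matched by }X\}-\#\{\text{old agents matched by exactly one of }M,X\}.
\]
By (S2), the right side does not depend on $M$ or $X$.
\end{proof}

Within a single market, the median of stable matchings is stable \cite{TS98}. The next lemma gives a condition under which this remains true across the two rounds.

\begin{lemma}\label{lem:median}
Let $W_1,W_2$ be stable in one round and $W_3$ in the other, with $C(W_1,W_3)=C(W_2,W_3)$. Give each agent $v$ the median $Z(v)$ of $W_1(v),W_2(v),W_3(v)$ in its own preference order. Then $Z=\med(W_1,W_2,W_3)$ is a stable matching of the round of $W_1$ and $W_2$.
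\end{lemma}

\begin{proof}
Since $Z(v)$ lies between $W_1(v)$ and $W_2(v)$, it is $\top$ exactly when $v$ is absent from their round. Fix an acceptable pair $e$ with ends $u,v$. For each $W_i$, let $\sigma_u$ be $+1$, $0$ or $-1$ according as $u$ ranks $W_i(u)$ above, equal to or below $v$, and define $\sigma_v$ likewise. By $(*)$,
\[
(\sigma_u,\sigma_v)\in\{(0,0),(+1,-1),(-1,+1),(+1,+1)\}.
\]
The signs of $Z$ are the coordinatewise medians of these. It suffices to show that they lie in the same set, because then $Z(u)=v$ if and only if $Z(v)=u$, and $e$ does not block.

The inequality $\sigma_u\ge-\sigma_v$ passes to medians. Up to symmetry, it remains to exclude $(0,+1)$. In that case one of the three matchings has signs $(0,0)$. The other two have $\sigma_v=+1$, so their values of $\sigma_u$ are nonzero, and these values must be opposite. Their signs are thus $(+1,+1)$ and $(-1,+1)$. So $e$ lies in exactly one of $C(W_1,W_2)$, $C(W_1,W_3)$ and $C(W_2,W_3)$. This is impossible, since the first set is empty and the other two are equal.
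\end{proof}

Until Section \ref{sec:hard}, $M$ is fixed and we write $C(X)$ for $C(M,X)$.

\begin{corollary}\label{cor:merge}
If $X,Y\in\cL$ and $C(X)=C(Y)$, then some $Z\in\cL$ has $K(Z)\supseteq K(X)\cup K(Y)$.
\end{corollary}

\begin{proof}
Take $Z=\med(X,Y,M)$. If two of a student's three seats are at the same school, then so is their median.
\end{proof}

Call a set-valued map $T$ on a lattice \emph{modular} if $[e\in T(X)]$ is modular for every $e$. The map $K$ is modular on $\cL$, because $[s\in K(X)]$ depends only on $X(s)$. The map $C$ is modular too. For $e=(s,h)\notin M$, the indicator $[e\in C(X)]$ depends only on $X(s)$. For $e=(s,h)\in M$, property $(*)$ gives
\[
[e\in C(X)]=[s\text{ weakly prefers }X(s)\text{ to }h]+[h\text{ strictly prefers }X(h)\text{ to }s]-1 .
\]

\begin{lemma}\label{lem:width}
Let $T$ be a modular map on a finite distributive lattice, with $|T(X)|=w$ for all $X$. Call $j\in J$ \emph{$T$-active} if $T(j)\ne T(j_*)$.
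\begin{enumerate}
\item If $J(Y)$ is obtained by adding one element $j$ to $J(X)$, then $T(Y)\neq T(X)$ if and only if $j$ is $T$-active.
\item $T(X)$ is determined by the set of $T$-active elements of $J(X)$.
\item The poset of $T$-active elements has width at most $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify sets with their indicator vectors and let $\delta_j=T(j)-T(j_*)$. In part 1 we have $X\vee j=Y$ and $X\wedge j=j_*$, so $T(Y)-T(X)=\delta_j$. Summing along a chain from the least element $\bot$ gives $T(X)=T(\bot)+\sum_{j\in J(X)}\delta_j$. This proves parts 1 and 2.

Let $E$ be an antichain of $T$-active elements, and let $J(X)$ consist of the elements of $J$ strictly below some member of $E$. Adding any subset of $E$ to $J(X)$ gives a down-set, so $T(X)+\sum_{j\in E'}\delta_j$ is a $0/1$ vector for every $E'\subseteq E$. Each $\delta_j$ with $j\in E$ is nonzero and has sum zero. It therefore has an entry $-1$, necessarily at an element of $T(X)$. No two of them have a $-1$ at the same element. Hence $|E|\le w$.
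\end{proof}

\section{The Number of Moved Sets}

We first extend Example \ref{ex:small} to any number of students, still with only two newcomers.

\begin{lemma}\label{lem:one}
For every $n\ge1$ there is an instance with $n$ original students, unit capacities, $a=b=1$ and $M$ student-optimal, in which each original student is kept by some stable matching, but no stable matching keeps two of them.
\end{lemma}

\begin{proof}
The students are $s_0,\dots,s_n$ and the schools are $h_0,\dots,h_n$. The newcomers are $s_0$ and $h_0$. For $1\le i\le n$, let $(u_i,v_i)$ be $(s_n,s_0)$ if $n-i$ is even, and $(s_0,s_n)$ otherwise. Define a perfect matching $X_i$ by
\[
X_i(s_j)=\begin{cases}h_{j-1}&\text{if }j<i,\\ h_j&\text{if }j=i,\\ h_{j+1}&\text{if }j>i\end{cases}
\quad(1\le j<n),\qquad X_i(v_i)=h_{i-1},\qquad X_i(u_i)=h_{\min(i+1,n)} .
\]
Think of $i$ as time. The times at which a given pair occurs form an interval. This is clear for $s_1,\dots,s_{n-1}$. Neither $s_0$ nor $s_n$ has the same school at two different times, because $u_{l-1}\ne v_{l+1}$ for $1<l<n$, and $u_{n-1}\neq u_n$.

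Let the acceptable pairs be those that occur. Students prefer later pairs and schools prefer earlier ones, so $X_1\preceq\dots\preceq X_n$. A pair outside $X_i$ occurs entirely before time $i$ or entirely after it, and so one of its ends prefers $X_i$. Thus each $X_i$ is stable.

Let $M=\{(s_j,h_j):1\le j\le n\}$. The only school that $s_j$ may prefer to $h_j$ is $h_{j-1}$, a pair that occurs after time $j$. That school is absent from round $\cR_1$ if $j=1$, and otherwise prefers $s_{j-1}$, whom it holds at time $j-1$. So $M$ is stable. It is student-optimal, since a matching of round $\cR_1$ that is weakly better for all students must give $h_1$ to $s_1$, then $h_2$ to $s_2$, and so on. By inspection, $K(X_i)=\{s_i\}$.

The matchings $X_i$ and $X_{i+1}$ differ by a single cycle. For $i\le n-2$ and for $i=n-1$, respectively, the moves are
\[
h_i\xrightarrow{s_i}h_{i-1}\xrightarrow{v_i}h_{i+2}\xrightarrow{s_{i+1}}h_{i+1}\xrightarrow{u_i}h_i
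\qquad\text{and}\qquad
h_{n-1}\xrightarrow{s_{n-1}}h_{n-2}\xrightarrow{s_n}h_n\xrightarrow{s_0}h_{n-1}.
\]
Let $1\le i<n$, and suppose that $X\in\cL$ gives $s_{i+1}$ the school $h_{i+1}$ or a better one. The stable matching $Z=(X\vee X_i)\wedge X_{i+1}$ lies between $X_i$ and $X_{i+1}$. Each student's schools in these two matchings are equal or adjacent on her list. So $Z$ is a perfect matching contained in $X_i\cup X_{i+1}$, and equals one of the two. As $Z(s_{i+1})=h_{i+1}$, we have $Z=X_{i+1}$. Then $Z(s_i)=h_{i-1}$, which forces $X$ to give $s_i$ a school strictly better than $h_i$. By downward induction, a stable matching that keeps $s_l$ moves all of $s_1,\dots,s_{l-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
For the lower bound, write $F(n,k)=n_1\cdots n_d$ with $d\le k$ and $\sum n_i\le n$. Take the disjoint union of the instances of Lemma \ref{lem:one} of sizes $n_1,\dots,n_d$, and give each remaining student a private school. A minimum stable re-allocation keeps one freely chosen student in each of the $d$ parts. So $|\Lambda^*|=F(n,k)$.

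For the upper bound, let $w$ be the maximum of $|K(X)|$, and let $\cL^*$ be the set of matchings that attain it. Since $|K(X)|$ is modular, $\cL^*$ is a sublattice of $\cL$. We apply Lemma \ref{lem:width} to both $K$ and $C$ on $\cL^*$. Let $J^+$ be the set of $K$-active join-irreducibles of $\cL^*$, and let $d$ be its width. Then $d\le w$.

Every $j\in J^+$ is also $C$-active. Otherwise Corollary \ref{cor:merge}, applied to $j$ and $j_*$, would give a kept set larger than $w$. By Lemmas \ref{lem:kappa} and \ref{lem:width}, it follows that $d\le k$.

Now go up a maximal chain of $\cL^*$. Each element of $J^+$ is added at one step, and at that step some student enters the kept set. She was not kept earlier, because her school only improves along the chain. The chain starts with $w$ kept students, so $w+|J^+|\le n$.

Partition $J^+$ into $d$ chains, of sizes $n_1-1,\dots,n_d-1$. For $X\in\cL^*$, the set $K(X)$ is determined by how many elements of each chain lie below $X$. So $|\Lambda^*|\le n_1\cdots n_d$. Since $d\le k$ and $\sum n_i=|J^+|+d\le |J^+|+w\le n$, this product is at most $F(n,k)$.
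\end{proof}

Lemma \ref{lem:one} also shows that a lottery cannot restore the guarantee that a student moves only when she has to.

\begin{corollary}
For every $n$ there is an instance with $a=b=1$ in which each of the $n$ original students can be kept, yet every randomized mechanism that outputs a stable matching moves one of them with probability at least $1-1/n$.
\end{corollary}

\section{The Lattice of Moved Sets}

One might hope to reach a member of $\Lambda$ by running the mechanisms of Settings I and II one after the other. The next example shows that both orders can fail. It also introduces a gadget that we use later.

\begin{example}\label{ex:register}
A \emph{register} has students $r_0,r_1,r_2$ and one-seat schools $f_0,f_1,f_2$, with indices modulo $3$. For $z\in\{0,1,2\}$, the pairs $(r_i,f_{i+z})$ form \emph{level $z$}. Students prefer higher levels and schools prefer lower ones. The three levels are stable. Each of the other three perfect matchings has one pair of every level, and is blocked by its student at level $0$ and its school at level $2$.

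Let $M$ be level $1$. Add a student $s$ with list $(h,f_0)$ and a one-seat school $h$ with list $(s,r_0)$. Both $f_0$ and $r_0$ put their newcomer in second place. Matching $s$ to $h$ is stable and moves nobody. However, $s$ alone forces level $0$, and $h$ alone forces level $2$. Handling them in either order moves all three students.
\end{example}

We first show that $\Lambda$ and $\Lambda^*$ have the form claimed in Theorem \ref{thm:lattice}. Let $P$ be the set of students who are kept by at least one $X\in\cL$. We call a student \emph{better off} or \emph{worse off} in $X$ by comparing her school in $X$ with her school in $M$.

\begin{lemma}\label{lem:lattice}
The poset $\Lambda$ is a lattice. For $R,R'\in\Lambda$, we have $R\le R'$ if and only if every student of $P$ who is worse off in $X_{R'}$ is worse off in $X_R$.
\end{lemma}

\begin{proof}
For $s\in P$, let $\lo(s)$ and $\hi(s)$ be the least and greatest matchings in $\cL$ that keep $s$. If $s$ is not worse off in $X$, then $X\wedge\lo(s)$ keeps $s$, and so equals $\lo(s)$. Together with the dual argument, this gives
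\begin{equation}\label{eq:lohi}
s\text{ is not worse off in }X\iff \lo(s)\preceq X,\qquad
s\text{ is not better off in }X\iff X\preceq\hi(s).
\end{equation}
Write $s\lhd t$ if $\lo(t)\not\preceq\hi(s)$. In that case $t$ is worse off in $\hi(s)$, and so $\hi(s)\preceq\hi(t)$. It follows that $\lhd$ is transitive, and it is clearly irreflexive. By \eqref{eq:lohi}, some stable matching keeps all of a set $A\subseteq P$ if and only if $A$ is an antichain of $\lhd$. The greatest such matching is $\hi(A)=\bigwedge_{s\in A}\hi(s)$. So the members $R$ of $\Lambda$ correspond to the maximal antichains $A$, with $X_R=\hi(A)$.

For $B\subseteq P$, let $U(B)=\{t\in P: s\lhd t\text{ for some }s\in B\}$. By \eqref{eq:lohi}, $U(A)$ is the set of students of $P$ who are worse off in $\hi(A)$. Hence, for maximal antichains $A$ and $A'$, the relation $\hi(A)\preceq\hi(A')$ implies $U(A')\subseteq U(A)$. Conversely, suppose $U(A')\subseteq U(A)$. Each $t\in A'\setminus A$ is comparable to some $s\in A$. We cannot have $t\lhd s$, as $s\notin U(A)$. So $s\lhd t$, and $\hi(A)\preceq\hi(s)\preceq\hi(t)$. Therefore $\hi(A)\preceq\hi(A')$. This proves the second claim.

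Finally, let $B\subseteq P$ be arbitrary, and let $A$ be the set of maximal elements of $P\setminus U(B)$. It contains the minimal elements of $B$, so $U(A)=U(B)$, and $A$ is a maximal antichain. Thus $\Lambda$ is isomorphic to $\{U(B):B\subseteq P\}$ under reverse inclusion. This family contains the empty set and is closed under unions, so it is a lattice.
\end{proof}

\begin{lemma}\label{lem:dim}
Both $\Lambda$ and $\Lambda^*$ have dimension at most $\min(a,b)$, and $\Lambda^*$ is a distributive lattice.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:kappa} and \ref{lem:width}, the $C$-active join-irreducibles of $\cL$ can be partitioned into $\kappa$ chains, some possibly empty. Let $\pi(X)\in\mathbb{Z}^\kappa$ count the elements of each chain that lie below $X$. The map $\pi$ is monotone, it sends meets to coordinatewise minima, and $\pi(X)$ determines $C(X)$.

Let $X=X_R$ and $Y=X_{R'}$, where $R,R'\in\Lambda$, and suppose $\pi(X)\le\pi(Y)$. Then $\pi(X\wedge Y)=\pi(X)$, so $C(X\wedge Y)=C(X)$. Corollary \ref{cor:merge} and the maximality of $K(X)$ give $K(X\wedge Y)\subseteq K(X)$. A student of $K(Y)$ who is better off in $X$ would violate this inclusion. By \eqref{eq:lohi}, therefore, $X\preceq\hi(K(Y))=Y$. So $R\mapsto\pi(X_R)$ embeds $\Lambda$, and its subposet $\Lambda^*$, in a product of $\kappa$ chains.

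Take $\cL^*$ and $J^+$ from the proof of Theorem \ref{thm:count}, and let $\psi(X)=\{j\in J^+:j\preceq X\}$ for $X\in\cL^*$. This is a lattice homomorphism, and $\psi(X)$ determines $K(X)$. Conversely, suppose $K(X)=K(Y)$. Every matching of $\cL^*$ between $X\wedge Y$ and $X\vee Y$ then has this same kept set, so $\psi(X)=\psi(X\wedge Y)=\psi(Y)$ by part 1 of Lemma \ref{lem:width}. Hence the matchings $X_R$ with $R\in\Lambda^*$ are the greatest elements of the fibres of $\psi$. If $\psi(X_R)\subseteq\psi(X_{R'})$, then $X_R\vee X_{R'}$ lies in the fibre of $X_{R'}$, and so $X_R\preceq X_{R'}$. Thus $\Lambda^*$ is isomorphic to the distributive lattice $\psi(\cL^*)$.
\end{proof}

For the converse, we need a gadget in which one new student and one new seat control many registers. All schools in the constructions have one seat.

\paragraph{Sliders.}
Fix $D\ge3$. A \emph{half} has agents $p_0,\dots,p_D$ on one side of the market and $g_1,\dots,g_D$ on the other, with lists
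\[
p_0:(g_1),\qquad p_t:(g_t,\ \star,\ \bar p_t,\ g_{t+1}),\qquad g_t:(p_{t-1},p_t)\qquad(1\le t\le D).
\]
The entry $g_{D+1}$ is omitted, $\star$ marks a place where further entries will be inserted, and $\bar p_t$ is an agent outside the half. The half \emph{rests} if each $g_t$ is matched to $p_t$. It is in \emph{state} $x\in\{1,\dots,D\}$ if $g_t$ is matched to $p_{t-1}$ for $t\le x$ and to $p_t$ for $t>x$, and $p_x$ is matched to $\bar p_x$.

A \emph{slider} consists of two halves. In the first, the $p_t$ are schools. In the second, written with primes, the $p'_t$ are students. The agents $p_t$ and $p'_{D+1-t}$ are each other's outside agents, and we call this pair a \emph{bridge}. The slider is in state $x$ if its halves are in states $x$ and $D+1-x$. In that case
\begin{equation}\label{eq:mark}
p_u\text{ is matched below }\star\iff x\ge u,\qquad
p'_{D+1-u}\text{ is matched below }\star\iff x\le u .
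\end{equation}

In a \emph{late} slider, $p_0$ and $p'_0$ are newcomers. It is \emph{off} in round $\cR_1$ and \emph{on} in round $\cR_2$. In an \emph{early} slider they are present from the start, and in round $\cR_2$ each of them acquires a new first choice, who lists nobody else. An early slider is on in round $\cR_1$ and off in round $\cR_2$, where resting includes these two new pairs. Each slider accounts for one new student and one new seat.

\paragraph{Rules.}
We tie the level $z$ of a register to the state $x$ of a slider by adding one acceptable pair. Let $1\le u\le D$.
\begin{itemize}
\item The \emph{lower rule} ``$x\ge u\Rightarrow z\ge\ell$'' is the pair of $p_u$ and $r_0$.
\item The \emph{upper rule} ``$x\le u\Rightarrow z\le\ell$'' is the pair of $p'_{D+1-u}$ and $f_0$.
\end{itemize}
The slider's agent inserts the pair at $\star$. The register's agent inserts it between its level-$\ell$ partner and its next partner in the register. Entries inserted at the same place are ordered arbitrarily. We will never use the same pair for two rules.

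\begin{lemma}\label{lem:gadget}
Fix a round. Suppose that, for each register, the rules tying it to sliders that are on are all lower rules or all upper rules. Then the stable matchings of the round are exactly the matchings in which each slider that is off rests, each slider that is on is in some state, each register is at some level, and the rules of the sliders that are on hold.
\end{lemma}

\begin{proof}
Consider a matching made of resting sliders, states and levels as described. In a resting slider, every $p_t$ and $p'_t$ that is present has its first choice, so no pair that meets the slider blocks. In a half in state $x$, the unused pairs are $(p_t,g_t)$ for $t\le x$, where $g_t$ has its first choice, and $(p_{t-1},g_t)$ for $t>x$, where $p_{t-1}$ has a better partner. One end of each unused bridge has its first choice. By \eqref{eq:mark}, the pair of a rule of a slider that is on blocks exactly when the rule fails. So the matching is stable if and only if these rules hold.

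The rules can be satisfied by putting each register at level $2$ or level $0$, and the resulting matching is perfect. By (S2), every stable matching $W$ is perfect. In a half of a slider that is off, $p_0$ is absent or is matched to its mutual first choice. So $W$ matches $g_1$ to $p_1$, then $g_2$ to $p_2$, and so on, and the slider rests. By the hypothesis, one side of each register now has no possible partners outside the register. Each register is therefore matched internally, and is at some level by Example \ref{ex:register}.

In a half of a slider that is on, $p_0$ and $g_1$ are mutual first choices. Exactly one agent $p_x$, with $x\ge1$, is not matched to any $g_t$, and it must use its bridge. The pairs inside the half form a path, so this forces state $x$. The bridge puts the other half in state $D+1-x$.
\end{proof}

\begin{lemma}\label{lem:program}
Let $\cA$ and $\cB$ be finite indexed families of points of $\{1,\dots,D\}^k$, regarded as disjoint. For $x\in\{1,\dots,D\}^k$, put
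\[
Q(x)=\{\alpha\in\cA:\alpha\le x\}\cup\{\beta\in\cB:x\le\beta\}.
\]
There is an instance with unit capacities and $a=b=k$ in which $\Lambda$ is isomorphic to the family of inclusion-maximal sets $Q(x)$, ordered by inclusion of $Q(x)\cap\cA$. Under this isomorphism, $\Lambda^*$ corresponds to the sets $Q(x)$ of maximum size.
\end{lemma}

\begin{proof}
Take $k$ late sliders, with states $x_1,\dots,x_k$. For each $\alpha\in\cA$, take a register with the rules ``$x_i\le\alpha_i-1\Rightarrow z\le0$'' for all $i$ with $\alpha_i>1$. For each $\beta\in\cB$, take a register with the rules ``$x_i\ge\beta_i+1\Rightarrow z\ge2$'' for all $i$ with $\beta_i<D$. Lemma \ref{lem:gadget} describes $\cL$.

We next make sure that no student of a slider can be kept. In every half, add the \emph{decoy} pairs $(p_{t+1},g_t)$ for $1\le t\le D$, reading $p_{D+1}$ as $p_1$. Each is ranked first by $p_{t+1}$ and last by $g_t$. These pairs are new because $D\ge3$. No stable matching of round $\cR_2$ uses a decoy. Indeed, $g_1$ is matched to $p_0$. If $2\le t\le D$ and $g_{t-1}$ does not use its decoy, then $p_t$ has no partner better than $g_t$. So $g_t$ cannot use its decoy either, or $(p_t,g_t)$ would block. Decoys block none of the matchings of Lemma \ref{lem:gadget}, since every $g_t$ is matched there. Hence $\cL$ is unchanged.

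Let $M$ consist of all the decoys and level $1$ of every register. It is stable in round $\cR_1$, since every pair outside the registers contains some $p_t$ or $p'_t$, who has its first choice. In round $\cR_2$, all the old students of the sliders move. Given the states $x$, the registers in $Q(x)$ can all stay at level $1$. The other registers of $\cA$ are forced to level $0$, and the other registers of $\cB$ to level $2$. So the maximal and maximum kept sets correspond to the maximal and maximum sets $Q(x)$. If $R\in\Lambda$ corresponds to $Q(x)$, the students of $P$ who are worse off in $X_R$ are those of the registers in $\cA\setminus Q(x)$. Lemma \ref{lem:lattice} now gives the order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
By Lemmas \ref{lem:lattice} and \ref{lem:dim}, it remains to realize a given finite lattice $\Gamma$ of dimension at most $k$. The case $k=0$ is trivial, so let $k\ge1$.

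1. Choose $D\ge3$ and an order embedding $\phi:\Gamma\to\{1,\dots,D\}^k$. Apply Lemma \ref{lem:program} with $\cA$ and $\cB$ two copies of $\phi(\Gamma)$. Given $x$, let $\gamma$ be the join in $\Gamma$ of $\{\lambda:\phi(\lambda)\le x\}$. Every $\mu$ with $x\le\phi(\mu)$ is an upper bound of this set, so $\gamma\le\mu$. Hence $Q(x)\subseteq Q(\phi(\gamma))$. Moreover, $Q(\phi(\gamma))\subseteq Q(\phi(\gamma'))$ implies both $\gamma\le\gamma'$ and $\gamma'\le\gamma$. The maximal sets are therefore exactly the sets $Q(\phi(\gamma))$, one for each $\gamma\in\Gamma$. Their parts in $\cA$ are copies of $\{\lambda:\lambda\le\gamma\}$, so $\Lambda\cong\Gamma$.

2. Let $\Gamma$ be distributive. Partition its poset $J$ of join-irreducibles into $k$ chains, some possibly empty, and put $D=|J|+3$. Suppose $j$ is the $u$-th lowest element of chain $i$. Let $\beta^j$ have $i$-th coordinate $u$ and all other coordinates $D$. For each $i'$, let the $i'$-th coordinate of $\alpha^j$ be one more than the number of elements $j'\le j$ in chain $i'$. Apply Lemma \ref{lem:program} to $\cA=(\alpha^j)_{j\in J}$ and $\cB=(\beta^j)_{j\in J}$.

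Put $E(x)=\{j:x\not\le\beta^j\}$. Then $\alpha^j\le x$ if and only if every $j'\le j$ lies in $E(x)$. So $Q(x)$ contains at most one of $\alpha^j$ and $\beta^j$. It has size $|J|$ exactly when $E(x)$ is a down-set, and then
\[
Q(x)=\{\alpha^j:j\in E(x)\}\cup\{\beta^j:j\notin E(x)\}.
\]
Every down-set of $J$ equals $E(x)$ for some $x$. So $\Lambda^*$ is isomorphic to the lattice of down-sets of $J$, and hence to $\Gamma$.
\end{proof}

\begin{corollary}
The maximum of $|\Lambda|$ over instances with $n$ original students and $\min(a,b)\le k$ lies between $F(n,k)$ and $\sum_{i\le k}\binom ni$. For fixed $k$ it is $\Theta(n^k)$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{thm:count}. A set $R\in\Lambda$ is determined by $\pi(X_R)$, which is the coordinatewise minimum of $\pi(\hi(s))$ over $s\in K(X_R)$. At most $k$ students are needed to attain this minimum.
\end{proof}

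We have not determined this last maximum exactly.

\section{Hardness Results}\label{sec:hard}

We now let the City choose $M$ as well. The algorithm below guesses the collisions, and the reduction that follows it shows that the resulting exponent has the right order.

We may cap all capacities at $n+a$, so that the market of seats has polynomial size. The number $\kappa$ of Lemma \ref{lem:kappa} can be read off from any stable matchings of the two rounds. A \emph{guess} consists of two disjoint sets $C_1,C_2$ of acceptable pairs with $|C_1|+|C_2|=\kappa$. For $i=1,2$, let $\cS_i$ be the set of stable matchings $W$ of round $\cR_i$ such that $C_i\subseteq W$, and both ends of each pair in $C_{3-i}$ strictly prefer $W$ to that pair. These conditions confine each agent to an interval of its list, so $\cS_i$ is a sublattice if it is nonempty.

We can test $\cS_i$ for emptiness, and find $\min\cS_i$ and $\max\cS_i$, in polynomial time. The conditions on unmatched agents are checked directly, using (S2). We then apply (S3), giving a large negative weight to each pair that violates a condition, and weighting each other pair by plus or minus its rank on the student's list.

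\begin{algorithm}[ht]
\caption{Mechanism for Arrivals Known in Advance}\label{alg:plan}
\textbf{Input:} The markets of rounds $\cR_1$ and $\cR_2$\\
\textbf{Output:} Stable matchings for the two rounds that move the fewest students
\begin{algorithmic}
\FORALL{guesses $(C_1,C_2)$ for which $\cS_1$ and $\cS_2$ are nonempty}
\STATE $X\leftarrow\med(\min\cS_2,\max\cS_2,\min\cS_1)$
\STATE $M\leftarrow\med(\min\cS_1,\max\cS_1,X)$
\ENDFOR
\RETURN the best pair $(M,X)$ found
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:plan}]
\emph{Upper bound.} There are $|I|^{O(k)}$ guesses, and an optimal pair lies in $\cS_1\times\cS_2$ for one of them. Fix a guess for which both sets are nonempty. The collisions of any pair in $\cS_1\times\cS_2$ include $C_1\cup C_2$, and by Lemma \ref{lem:kappa} there are no others. So Lemma \ref{lem:median} applies to the first median in Algorithm \ref{alg:plan} and gives $X\in\cS_2$. It then applies to the second and gives $M\in\cS_1$.

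For an original student $s$, let $I_i$ be the interval of her list between her assignments in $\min\cS_i$ and $\max\cS_i$. Then $X(s)$ is the point of $I_2$ nearest to a certain point of $I_1$, and $M(s)$ is the point of $I_1$ nearest to $X(s)$. If the intervals meet, then $M(s)=X(s)$. Otherwise $M(s)$ and $X(s)$ are their facing endpoints, which lie between her two assignments in any pair of $\cS_1\times\cS_2$. The seats of a school are consecutive, and by (S2) the same students are matched throughout $\cS_1$. So $(M,X)$ moves $s$ only if every pair in $\cS_1\times\cS_2$ does. The algorithm is therefore optimal.

\emph{Lower bound.} Under the Exponential Time Hypothesis, one cannot decide in time $f(q)\,|G|^{o(q)}$, for any computable $f$, whether a graph $G$ has a clique of size $q$ \cite{CHKX06}. Number the vertices of $G$ as $2,\dots,D-1$. For $1\le i,j\le q$ and vertices $u,v$, call $(i,j,u,v)$ \emph{good} if either $i=j$ and $u=v$, or $i\ne j$ and $uv$ is an edge. Let $\tau$ be the number of good quadruples. For $x,y\in\{1,\dots,D\}^q$, let $\mathrm{val}(x,y)$ be the number of pairs $(i,j)$ for which $(i,j,x_i,y_j)$ is good. Then $G$ has a clique of size $q$ if and only if $\mathrm{val}(x,y)=q^2$ for some $x,y$.

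Take $q$ early sliders with states $x_i$ and $q$ late sliders with states $y_j$, so that $a=b=2q$. For given $i$ and $j$, we use two types of register.
\begin{itemize}
\item Type $\mathrm{Plus}(u,v)$ has the four rules
\[
x_i\le D\Rightarrow z\le1,\qquad x_i\le u-1\Rightarrow z\le0,\qquad y_j\ge1\Rightarrow z\ge1,\qquad y_j\ge v+1\Rightarrow z\ge2 .
\]
It can have the same level in both rounds if and only if $x_i\ge u$ and $y_j\le v$.
\item Type $\mathrm{Minus}(u,v)$ has the two rules
\[
x_i\ge u\Rightarrow z\ge1,\qquad y_j\le v\Rightarrow z\le0 .
\]
It can have the same level in both rounds if and only if $x_i<u$ or $y_j>v$.
\end{itemize}
For each good $(i,j,u,v)$, add four registers, of types
\[
\mathrm{Plus}(u,v),\qquad \mathrm{Plus}(u+1,v-1),\qquad \mathrm{Minus}(u+1,v),\qquad \mathrm{Minus}(u,v-1).
\]
All thresholds lie in $\{1,\dots,D\}$, no pair is used for two rules, and Lemma \ref{lem:gadget} applies in both rounds. The number of these four registers that can keep their level is
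\[
2+\big([x_i\ge u]-[x_i\ge u+1]\big)\big([y_j\le v]-[y_j\le v-1]\big)=2+[x_i=u]\,[y_j=v].
\]
A register that changes level moves three students. Whatever its state, a late slider moves $D+1$ students and an early slider moves $D+2$. All states $x,y$ are feasible, and once they are fixed the registers can be set independently. The fewest moves possible for given $x,y$ is thus
\[
q(2D+3)+6\tau-3\,\mathrm{val}(x,y).
\]
So the optimum of Problem \ref{prob:plan} tells us whether $G$ has a clique of size $q$. The instance has polynomial size and $k=2q$, which proves the lower bound.
\end{proof}

\begin{thebibliography}{BCKLN20}

\bibitem[BCKLN20]{BCKLN20}
R.~Bredereck, J.~Chen, D.~Knop, J.~Luo, and R.~Niedermeier.
Adapting stable matchings to evolving preferences.
In \emph{AAAI}, 2020. arXiv:1907.01375.

\bibitem[Beh88]{Beh88}
G.~Behrendt.
Maximal antichains in partially ordered sets.
\emph{Ars Combinatoria}, 25C, 1988.

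\bibitem[BEY22]{BEY22}
E.~Bampis, B.~Escoffier, and P.~Youssef.
Online 2-stage stable matching.
arXiv:2207.02057, 2022.

\bibitem[BHN22]{BHN22}
N.~Boehmer, K.~Heeger, and R.~Niedermeier.
Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets.
In \emph{AAAI}, 2022. arXiv:2112.05777.

\bibitem[Bir37]{Bir37}
G.~Birkhoff.
Rings of sets.
\emph{Duke Mathematical Journal}, 3, 1937.

\bibitem[Bla84]{Bla84}
C.~Blair.
Every finite distributive lattice is a set of stable matchings.
\emph{Journal of Combinatorial Theory, Series A}, 37, 1984.

\bibitem[CHKX06]{CHKX06}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia.
Strong computational lower bounds via parameterized complexity.
\emph{Journal of Computer and System Sciences}, 72, 2006.

\bibitem[Dil50]{Dil50}
R.~P. Dilworth.
A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics}, 51, 1950.

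\bibitem[Dil60]{Dil60}
R.~P. Dilworth.
Some combinatorial problems on partially ordered sets.
In \emph{Proceedings of Symposia in Applied Mathematics}, volume 10, 1960.

\bibitem[EF25]{EF25}
C.~En and Y.~Faenza.
Non-distributive lattices, stable matchings, and linear optimization.
In \emph{IPCO}, 2025.

\bibitem[FFH25]{FFH25}
Y.~Faenza, A.~Foussoul, and C.~He.
Minimum cut representability of stable matching problems.
arXiv:2504.04577, 2025.

\bibitem[GI89]{GI89}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}.
MIT Press, 1989.

\bibitem[GLMV20]{GLMV20}
K.~Gajulapalli, J.~A. Liu, T.~Mai, and V.~V. Vazirani.
Stability-preserving, time-efficient mechanisms for school choice in two rounds.
In \emph{FSTTCS}, LIPIcs 182, 21:1--21:15, 2020.

\bibitem[GLV19]{GLV19}
K.~Gajulapalli, J.~A. Liu, and V.~V. Vazirani.
Further results on stability-preserving mechanisms for school choice.
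arXiv:1906.11475, 2019.

\bibitem[GMRV23]{GMRV23}
R.~R. Gangam, T.~Mai, N.~Raju, and V.~V. Vazirani.
Stable matching: dealing with changes in preferences.
arXiv:2304.02590, 2023.

\bibitem[ILG87]{ILG87}
R.~W. Irving, P.~Leather, and D.~Gusfield.
An efficient algorithm for the ``optimal'' stable marriage.
\emph{Journal of the ACM}, 34, 1987.

\bibitem[MM65]{MM65}
J.~W. Moon and L.~Moser.
On cliques in graphs.
\emph{Israel Journal of Mathematics}, 3, 1965.

\bibitem[RS90]{RS90}
A.~E. Roth and M.~Sotomayor.
\emph{Two-Sided Matching}.
Cambridge University Press, 1990.

\bibitem[TS98]{TS98}
C.-P. Teo and J.~Sethuraman.
The geometry of fractional stable matchings and its applications.
\emph{Mathematics of Operations Research}, 23, 1998.

\end{thebibliography}

\end{document}
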